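# Two Question Types Suffice, and One May Not, for Rate-Optimal Interval Localization with Adversarial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An unknown interval on a strip of $M$ cells is to be identified by asking whether it lies inside chosen windows. Questions come in finitely many types, each with a cost and a price for a wrong answer. An adversary may spend on wrong answers a fixed multiple of the questioner's budget. We determine how many bits per unit cost can be identified as the budget grows. The optimum is attained by searching with one type and verifying with another, and the best single type can fall short by an arbitrarily large factor. The policy applies to every prior and to boxes of any fixed dimension. With one type, large $M$, and up to $E\ge 0.27\log_2 M$ wrong answers, the optimal number of questions is $4E+2\log_\beta M$ up to $O(\log\log M)$, where $\beta=1.839\ldots$ is the tribonacci constant.

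## 1. Introduction

Sznitman et al. (2013) locate an interval by asking whether it is contained in a window, with a choice of question types of different cost and accuracy. For a continuous target and entropy loss, they prove that a greedy policy is optimal and that it needs only one type. They also point out that this optimality is lost on the discrete strip of their microscopy application.

We ask what the best policy is when the interval must be identified exactly and the errors are placed adversarially. This question also governs their entropy loss on a discrete strip, under a hard budget and in the limit of low noise (Sec. 5.3).

Exact identification creates a second task, verification. Confirming a candidate takes three questions: it lies in the window equal to itself, and it lies in neither window obtained by trimming one end. The best type for this task has the largest price of a wrong answer per unit cost. It need not be the best type for searching.

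We prove three results.

- For every prior, a policy with two types finds the target once the budget covers a linear combination of its self-information and the price of the errors, plus a lower-order term (Theorem 4.2).
- On the set of all intervals, no policy has a better rate, however many types it mixes. The optimal rate has an explicit formula (Theorem 4.5).
- For one type and sufficiently many errors, we find the optimal number of questions to within $O(\log\log M)$ (Theorem 5.2).

Sec. 2 reviews earlier work and Sec. 3 defines the game. Sec. 4 constructs the policy and proves it rate-optimal. Sec. 5 treats particular scanning strategies, and Sec. 6 concludes.

## 2. Related Literature

Search with adversarial errors is the Rényi–Ulam game, surveyed by Pelc (2002). For arbitrary yes/no questions of one type, the optimal rate is due to Berlekamp (1968), Schalkwijk (1971) and Zigangirov (1976); see also Maringer et al. (2020). It follows the Hamming bound, and then a tangent that vanishes at error fraction $1/3$. Spencer & Winkler (1992) and Dhagat et al. (1992) study such thresholds. Comparison questions on a line are treated by Rivest et al. (1980) and, with a prior, by Dagan et al. (2021). Ahlswede et al. (2008) attach prices to lies. Our questions, without errors, appear in Ruszinkó & Tardos (1997).

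The closest bound we know for our setting is Theorem B.1 of Dereniowski et al. (2019). For every $\Gamma>1$, it finds a vertex among $n$ in a graph of maximum degree $\Delta$, despite $E$ lies, with
$$\frac{\log n+E\log\Gamma}{\log\left(1+\frac{\Gamma-1}{\Gamma\Delta+1}\right)}$$
edge queries. On the square grid these are questions about one endpoint at a time. The bound then tolerates error fractions below $1/5$, at rates below $\log_2(5/4)<0.33$. We obtain the exact rate, both for these questions and for containment questions, with any finite set of types.

Several ingredients are borrowed. Separating search from verification is classical in sequential testing (Chernoff, 1959; Burnashev, 1976; Naghshvar & Javidi, 2013). Setting candidates aside is used by Ben-Or & Hassidim (2008) and Emamjomeh-Zadeh et al. (2016), and querying the edges around a heavy vertex by Dereniowski et al. (2019). Our lower bound combines a sphere-packing argument with an endgame in the spirit of Berlekamp's. Sec. 5.2 uses the maps of Horstein (1963) at Schalkwijk's parameters, and a backtracking counter as in Feige et al. (1994).

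The new obstacle is that containment questions cannot bisect even a diffuse weight. Fix an interval $c$. Spread a third of the weight over shorter intervals sharing its left end, a third over shorter intervals sharing its right end, and a third over intervals extending beyond both ends. Every window then contains at most $1/3$ or at least $2/3$ of the weight.

## 3. Formulation and Objective

Fix $d\ge2$. The target lies in a set $\mathcal X\subseteq\{1,\dots,M\}^d$. A **containment question** asks "is $x\le q$ in every coordinate?" for some $q\in\{0,\dots,M\}^d$. It is **one-sided** if $q_j<M$ for at most one $j$, its *active* coordinate. We treat both classes together by setting
$$r=d+2\ \text{ for containment questions},\qquad r=2d+1\ \text{ for one-sided questions}.$$

An interval $[X_1,X_2]$ is the point $(M+1-X_1,X_2)$, and a window, possibly empty, is a containment question. The set of all intervals lies in the box of side $M$ and contains a box of side $\lceil M/2\rceil$. Upper and lower bounds for boxes therefore transfer to it. Axis-parallel rectangles and solids correspond to $d=4$ and $d=6$.

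A question of type $k\in\{1,\dots,K\}$ has cost $W(k)>0$ and price $v(k)>0$. The **charge** $\ell(x)$ is the total price of the answers so far that are wrong for $x$. A policy with budget $T$ is deterministic and spends at most $T$ on every answer sequence. It is **$E$-safe** if it always halts with at most one target of charge at most $E$.

A question *separates* two targets if their true answers differ. The **checks** at a point $c$ are the $d$ questions "$x_j\le c_j-1$?", together with

- the question "$x\le c$?" in the containment case, or
- the $d$ questions "$x_j\le c_j$?" in the one-sided case.

There are $r-1$ checks, and every $x\ne c$ is separated from $c$ by one of them.

Logarithms are to base 2, and $h$ is the binary entropy. Define
$$\kappa_0=r\min_k\frac{W(k)}{v(k)},\qquad C_k(\theta)=\frac{1-h\big(\min\{\tfrac12,\ \theta W(k)/v(k)\}\big)}{W(k)}.$$
A type $k_{\rm v}$ attaining the minimum is the *verifying type*. Implicit constants never depend on $M$, $T$, $E$ or the prior.

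**Objective:** Let $\mathcal X$ be the full box or the set of all intervals, with $M$ as large as possible subject to the existence of a $\tau T$-safe policy of budget $T$. We seek the rate $R(\tau)=\lim_{T\to\infty}T^{-1}\log|\mathcal X|$.

## 4. A Rate-Optimal Policy

We first solve a one-step problem and iterate it. We then prove a matching lower bound.

### 4.1. The policy

Fix a positive prior $p_0$ on $\mathcal X$. Fix also a *searching type* $k_{\rm s}$ and numbers $\rho>0$ and $\kappa\ge\kappa_0$ such that
$$2^{\rho W}\left(1+2^{-\rho U}\right)\le2,\qquad\text{where } W=W(k_{\rm s}),\ U=\kappa v(k_{\rm s}).\tag{1}$$
The AM–GM inequality gives $U\ge2W$. Put $w=W(k_{\rm v})$ and $u=\kappa v(k_{\rm v})$, so that $u\ge rw$.

**Scores.** The policy keeps a *leader* $c^*$ and a *credit* $\sigma\in\{0,w,2w,\dots\}$, initially $0$. After spending $t$, it gives each target the score
$$S(x)=\rho^{-1}\log p_0(x)+t-\kappa\ell(x)+\sigma-r\sigma\mathbf 1\{x=c^*\}.$$
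The credit changes by at most $w$ per question, and the leader changes only when $\sigma=0$. Each score therefore moves by at most $\Gamma=\max(u,U)+rw$ per question.

**Cells.** Questions are grouped into epochs of length $B$. The policy may permanently *mark* one value of one coordinate per question. Initially nothing is marked.

At the start of an epoch, each coordinate is divided into *slabs*: the marked values, and the maximal runs of unmarked values. A *cell* is the intersection of $\mathcal X$ with a product of slabs. Slabs stay fixed during the epoch. When value $q$ of coordinate $j$ is marked, all targets with $x_j=q$ are removed from their cells until the epoch ends.

Let $m_Z$ count the slabs of a cell $Z$ that are marked values. For $0<\eta\le1/\Gamma$, define the level, potential and share by
$$L_Z=\rho^{-1}\log\sum_{x\in Z}2^{\rho S(x)}-m_Z\Gamma B,\qquad \Psi=\sum_{Z\neq\emptyset}e^{\eta L_Z},\qquad \nu(Z)=\frac{e^{\eta L_Z}}{\Psi}.$$
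A target is named leader only if all its slabs are marked values. It is then a cell by itself from that time on.

**Lemma 4.1.** *At each step of an epoch there is a question of type $k_{\rm s}$ or $k_{\rm v}$, with an update for each answer, that multiplies $\Psi$ by at most $1+\eta^2\Gamma^2$.*

*Proof.* If all cells are empty, any question will do. Otherwise it suffices to bound the increase of each $L_Z$ by some $\Delta_Z\in[-\Gamma,\Gamma]$ with
$$F:=\sum_Z\nu(Z)\Delta_Z\le0,$$
because $e^z\le1+z+z^2$ for $|z|\le1$. Call an allowed question *clean* if it cuts every coordinate at a slab boundary. A clean question splits no cell.

*Case 1: the yes-side of some clean question has share in $[1/r,1-1/r]$.* Ask it with type $k_{\rm v}$. For either answer, $F\le w-u/r\le0$.

If Case 1 fails, each coordinate $j$ has a slab $I_j$ such that the share below it and the share above it are both less than $1/r$.

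*Case 2: some $I_j$ is a run of unmarked values.* Let $\nu_-$ and $\nu_+$ be the shares below and above it. Define
$$\psi(\alpha)=W+\rho^{-1}\log\left(\alpha+(1-\alpha)2^{-\rho U}\right).$$
This function is concave, with values in $[W-U,W]$. By (1), $\psi(\alpha)+\psi(1-\alpha)\le2\psi(\frac12)\le0$.

For $q\in I_j$ and a cell $Z$ in this slab, let $\alpha^-_Z(q)$ and $\alpha^+_Z(q)$ be the fractions of $\sum_{x\in Z}2^{\rho S(x)}$ carried by $x_j<q$ and by $x_j>q$. Suppose we mark $q$ and ask "$x_j\le q$?" with type $k_{\rm s}$. For the answers yes and no, we may take $F$ to be
$$Y(q)=\nu_-W+\nu_+(W-U)+\sum_Z\nu(Z)\psi(\alpha_Z^-(q)),$$
$$N(q)=\nu_-(W-U)+\nu_+W+\sum_Z\nu(Z)\psi(\alpha_Z^+(q)),$$
where the sums run over the cells in the slab.

At the first value of the run, $Y=W-U(1-\nu_-)\le0$. Likewise $N\le0$ at the last value. Since $\alpha^-_Z(q+1)+\alpha^+_Z(q)=1$ and $U\ge2W$, we also have $Y(q+1)+N(q)\le0$. The largest $q$ with $Y(q)\le0$ therefore has $N(q)\le0$, and we use it.

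*Case 3: every $I_j$ is a marked value $c_j$.* The checks at $c$ are clean. Let $A_i$ be the set that check $i$ separates from $c$.

Each $A_i$ has share less than $1/r$. For one-sided checks this is the choice of the $I_j$. For the check "$x\le c$?", form the union of the sets $\{x_j>c_j\}$ one at a time. Each partial union is the no-side of a clean question, and each step adds a share less than $1/r$. Since Case 1 fails and $2/r\le1-1/r$, the share stays below $1/r$.

The $r-1$ sets $A_i$ cover every target except $c$. Hence $\{c\}$ is a cell with share $\nu(c)>1/r$.

We ask a check with type $k_{\rm v}$. If the answer is wrong for $c$, we leave $\sigma$ unchanged, and $F\le w-u\nu(c)<0$. The choice of check, and the update when the answer is right for $c$, are as follows.

- If $\sigma=0$ or $c^*=c$, set $c^*=c$ and choose the check with the largest $\nu(A_i)$. On a right answer, add $w$ to $\sigma$. Then
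$$F\le w-rw\,\frac{1-\nu(c)}{r-1}+w\big(1-r\nu(c)\big)=w\big(r\nu(c)-1\big)\Big(\frac1{r-1}-1\Big)\le0.$$
- Otherwise, choose a check that separates $c^*$ from $c$. On a right answer, subtract $w$ from $\sigma$. Then
$$F\le w-u\nu(c^*)-w+rw\,\nu(c^*)\le0.\qquad\square$$

**Theorem 4.2.** *Let $\kappa\ge\kappa_0$, $\rho>0$ and $k_{\rm s}$ satisfy (1). There is a constant $C_0$, depending only on these, $d$ and the types, with the following property. For every $\mathcal X$, every positive prior $p_0$ and every $T\ge2$, some policy of budget $T$ using only types $k_{\rm s}$ and $k_{\rm v}$ outputs $x$ whenever*
$$\rho^{-1}\log\frac1{p_0(x)}+\kappa\ell(x)\le T-C_0T^{2/3}\log T.\tag{2}$$

*Proof.* At most $n=\lceil T/\min_kW(k)\rceil$ questions are asked. Take $B=\lceil n^{2/3}\rceil$ and $\eta=n^{-1/3}/\Gamma$. Follow Lemma 4.1 until the next question would exceed the budget, and then output the leader (or anything, if there is none).

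Consider the end of an epoch. Each old cell $Z$ splits into at most $(2B+1)^d$ new cells $Z'$.

- If $m_{Z'}=m_Z$, no target of $Z'$ was removed, so $L_{Z'}$ is at most the final level of $Z$.
- Otherwise all targets of $Z'$ were removed at the same step. Their scores have since risen by at most $\Gamma B$, and $m_{Z'}\ge m_Z+1$. So $L_{Z'}$ is at most the level of $Z$ just before that step.

In both cases $e^{\eta L_{Z'}}$ is at most the sum of $e^{\eta L_Z}$ over the $B+1$ moments of the epoch. The new potential is thus at most $(2B+1)^{d+1}$ times the largest potential of the epoch. Initially $\Psi=1$, so at all times
$$\ln\Psi\le G:=n\eta^2\Gamma^2+\frac nB(d+1)\ln(2B+1).$$

A target in a cell $Z$ has score at most $L_Z+d\Gamma B$, and a removed target gains at most $\Gamma B$ more before it returns. Every score is therefore at most
$$G/\eta+(d+1)\Gamma B=O(T^{2/3}\log T).$$
At the end, every target other than the leader has
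$$S(x)\ge\rho^{-1}\log p_0(x)+T-\max_kW(k)-\kappa\ell(x).$$
For large enough $C_0$, such a target cannot satisfy (2). $\square$

### 4.2. Optimality

Put $\gamma=\kappa_0/r$, so that $W(k)\ge\gamma v(k)$ for all $k$, and let $\bar v=\max_kv(k)$. A **star** is a set of $r$ targets, one of them its centre, such that no allowed question separates more than one member from the centre.

Write $e_i$ for the unit vectors. For one-sided questions, $\{X,X\pm e_1,\dots,X\pm e_d\}$ is a star. For containment questions,
$$\{X,\ X-e_1,\dots,X-e_d,\ X+e_j\}$$
is a star for each $j$. Indeed, if $X\le q$, only $X+e_j$ can be separated from $X$. If $X\not\le q$, then $X+e_j\not\le q$, and at most one $X-e_i$ is below $q$, since the coordinatewise maximum of any two is $X$.

**Lemma 4.3.** *Suppose an $E$-safe policy of budget $T$ has spent $t$, and two members of a star $A$ have charge at most $E$. Then*
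$$T\ge t+\gamma\sum_{y\in A}\big(E-\ell(y)\big)-\gamma\bar v.$$

*Proof.* Call a member alive if its charge is at most $E$. While three or more are alive, give the answer that is true for the centre. When two are alive, give their common answer if they agree, and otherwise charge the one with the smaller charge.

Each question charges at most one living member. It therefore lowers $V=\sum_{y\in A}(E-\ell(y))^+$ by at most $v(k)\le W(k)/\gamma$. The policy must continue until only one member is alive, and at that moment $V<\bar v$. $\square$

We now define a random adversary on the full box, with parameters $\phi_k\in(0,\frac12]$. Draw $X$ uniformly from $\{2,\dots,M-1\}^d$. All coordinates start *hidden*, and may later become *exposed*.

- A question is *idle* if $q_i<X_i$ for some exposed $i$ (containment case), or if its active coordinate is exposed (one-sided case). Idle questions are answered truthfully for $X$.
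- Every other question is *live*. It exposes each hidden $j$ with $q_j\in\{X_j-1,X_j\}$. It is answered wrongly with probability $\phi_k$, independently, where $k$ is its type.

The *phase* ends when the policy halts, or when it poses a question that would leave no coordinate hidden. That question is not answered or counted.

During the phase, let $n$ and $t$ be the number and cost of the live questions answered. Let $\Lambda$ be the sum over them of $\log(2\phi_k)$ for a wrong answer and $\log(2-2\phi_k)$ for a right one.

**Lemma 4.4.**

*(a) If the policy is $E$-safe and $\ell(X)\le E$ at some moment of the phase, then it does not halt there, and*
$$T\ge t+\kappa_0\big(E-\ell(X)\big)-(d+1)\gamma\bar v.$$

*(b) For every integer $n_0\ge1$ and real $y$, the probability that the phase ends by exposure with $n<n_0$ and $\Lambda\le y$ is at most $(2n_0)^d(M-2)^{-d}2^y$.*

*Proof.* (a) Take a hidden coordinate $j$, and the star $A$ above with centre $X$ that contains $X+e_j$. A question separating $X+e_j$ from $X$ would have exposed $j$. So these two have equal charge, and the policy cannot halt.

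A live question that exposes nothing separates no member of $A$ from $X$, and at most $d$ live questions expose anything. Hence
$$\sum_{y\in A}\ell(y)\le r\ell(X)+v_{\rm idle}+d\bar v,$$
where $v_{\rm idle}$ is the total price of the idle questions. These questions cost at least $\gamma v_{\rm idle}$. Now apply Lemma 4.3.

(b) For each $j$, record which live question exposes it, and whether $q_j=X_j$ or $q_j=X_j-1$. There are at most $(2n_0)^d$ records, and each fixes $n$.

The record and the $n$ live answers determine $X$ and the whole history. To see this, replay the policy: the exposed coordinates tell us which questions are idle and what their answers are. Each record thus accounts for at most $2^n$ outcomes, and each outcome has probability $(M-2)^{-d}2^{\Lambda-n}$. $\square$

**Theorem 4.5.** *For the full box or the set of all intervals, and for $0<\tau<1/\kappa_0$,*
$$R(\tau)=\max_k\ \min_{0\le\theta\le\tau}\ \frac{1-\kappa_0\tau}{1-\kappa_0\theta}\,C_k(\theta).\tag{3}$$
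*For $\tau\ge1/\kappa_0$, $R(\tau)=0$. The rate (3) is attained with two types, a maximizer in (3) and $k_{\rm v}$. These two types also achieve every smaller rate on every other set $\mathcal X$.*

*Proof.* Write $R^*$ for the right side of (3). It is positive, since the term $k=k_{\rm v}$ is.

*Achievability.* Let $k$ and $\theta^*$ attain (3). Since $C_k'(0+)=-\infty$, we have $\theta^*>0$. Write the tangent to the convex function $C_k$ at $\theta^*$ as $\rho(1-\kappa\theta)$, with $\rho>0$.

The derivative of $C_k(\theta)/(1-\kappa_0\theta)$ at $\theta^*$ has the sign of $\kappa_0-\kappa$. So $\kappa\ge\kappa_0$, with equality if $\theta^*<\tau$. In either case $\rho(1-\kappa\tau)=R^*$.

The tangent lies below $C_k$. With $W=W(k)$ and $U=\kappa v(k)$, this says
$$\rho W-\rho U\phi\le1-h(\phi)\qquad(0\le\phi\le\tfrac12).$$
Taking $\phi=1/(1+2^{\rho U})$ gives (1). Apply Theorem 4.2 with the uniform prior. If $\log|\mathcal X|\le(R^*-\varepsilon)T$ and $\ell(x)\le\tau T$, the left side of (2) is at most $T-\varepsilon T/\rho$. The policy is therefore $\tau T$-safe for large $T$.

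*Converse.* Take a $\tau T$-safe policy on the full box, with $M\ge3$. Fix $\theta_k\in(0,\tau)$ and use the adversary with $\phi_k=\min\{\frac12,\theta_kW(k)/v(k)\}$. Let $T_k$ be the cost of the live questions of type $k$ answered so far.

There are $O(T)$ questions. By Kolmogorov's inequality for martingales, with probability $1-o(1)$ the following hold throughout the phase:
$$\ell(X)\le\sum_k\theta_kT_k+T^{2/3},\qquad \Lambda\le\sum_kT_kC_k(\theta_k)+T^{2/3}.$$
For large $T$ this gives $\ell(X)\le\tau T$, so the phase ends by exposure. By Lemma 4.4(b), some such outcome ends with $\Lambda\ge d\log M-O(\log T)$. For that outcome, using Lemma 4.4(a),
$$d\log M\le\sum_kT_kC_k(\theta_k)+o(T),\qquad \sum_kT_k(1-\kappa_0\theta_k)\le(1-\kappa_0\tau)T+o(T).$$
It follows that
$$\frac{d\log M}{T}\le\max_k\frac{1-\kappa_0\tau}{1-\kappa_0\theta_k}\,C_k(\theta_k)+o(1).$$
Optimizing each $\theta_k$ proves (3). Finally, (3) tends to $0$ as $\tau\uparrow1/\kappa_0$, and the achievable rate cannot increase with $\tau$. $\square$

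## 5. Scanning Strategies

### 5.1. One type or two

If one type minimizes both $W$ and $W/v$, it maximizes every $C_k(\theta)$ and is optimal alone. This happens when price is proportional to cost.

A fixed overhead per question can change this. Consider intervals and containment questions, with $(W,v)=(2,1)$ and $(5,4)$, and take $\tau=1/8$. By Theorem 4.5, the first type alone has rate $0$ and the second has rate $0.066$. Together they have rate $\frac12(1-h(\frac14))\approx0.094$.

The gain is unbounded. Take the types $(1,1)$ and $(L,2L)$, with $\tau=1/4$. Alone, their rates are $0$ and at most $1/L$. Together they give $\kappa_0=2$. The ratio $(1-h(\theta))/(1-2\theta)$ decreases, by convexity, so the rate is at least $1-h(\frac14)>0.188$ for every $L$.

### 5.2. A sharper policy for one type

Let $W=v=1$, so that $\ell$ counts wrong answers. Let $\beta\in(1,2)$ solve
$$\beta+\beta^{1-r}=2,$$
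and put $\tau_r=1-\beta/2$. The tangent to $1-h$ at $\tau_r$ is $(1-r\tau)\log\beta$. Formula (3) equals $1-h(\tau)$ up to $\tau_r$, and follows this tangent from there to $1/r$. In the latter range we can be much more precise.

Let $g_0$ be the increasing bijection of $[0,1]$ with slope $\beta$ on the left half and slope $\beta^{1-r}$ on the right half. Let $g_1(\xi)=1-g_0(1-\xi)$ and $P=g_1\circ g_0$.

The letter $0$ is *honest* for an open interval $I$ if $I$ meets $(0,\frac12)$. The letter $1$ is honest if $I$ meets $(\frac12,1)$. A word acts by applying its maps in order, and is honest if each letter is honest for the current image.

Put $\epsilon_0=\beta^{-2r}/2$ and $J=(\epsilon_0,1-\epsilon_0)$. Let $D(I)$ be the least length of an honest word that maps $I$ onto a superset of $J$. Enlarging $I$ cannot increase $D(I)$.

**Lemma 5.1.**

*(a) $D(I)\le\log_\beta(1/|I|)+O(1)$.*

*(b) If $D(I)>0$ and a shortest word starts with $a$, then $D(g_aI)\le D(I)-1$ and $D(g_{1-a}I)\le D(I)+r-1$.*

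*(c) Let $i\in\{1,2\}$. If $I\supseteq J$, then $D(P^{-i}I)\le2i$. If $I\cap J=\emptyset$, then $D(P^{-i}I)=D(I)-i(r-2)$.*

*Proof.* The map $g=g_0^{r-1}\circ g_1$ is the identity on $[0,\frac12]$. On $[\frac12,1]$ it is concave, fixes both ends, and has slope $\beta^r$ on some $[\frac12,\frac12+\delta]$. Hence $g(\xi)>\xi$ on $(\frac12,1)$.

(a) While $\frac12\notin I$, the honest letter multiplies the length by $\beta$. Once $\frac12\in I$, keep its longer half, which by symmetry we may take to be $(\frac12,\frac12+l)$. The word $10^{r-1}$ is honest for this interval and acts as $g$. It multiplies $l$ by $\beta^r$ as long as $l\le\delta$. After that, boundedly many repetitions bring the right end within any fixed distance of $1$. Boundedly many letters $1$ then give a superset of $J$.

(b) The first claim is immediate. For the second, take $a=0$ by symmetry. The word $0^{r-1}$ is honest for $g_1I$ and maps it to $gI\supseteq I$.

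(c) For points within $1/(2\beta)$ of $0$ or $1$, the map $P$ multiplies the distance to that end by $\beta^{2-r}$. So $P^{-i}J$ has its ends at distance $\beta^{i(r-2)}\epsilon_0\le\beta^{-4}/2$ from $0$ and $1$. The word $(01)^i$ maps it to $J$, and is honest because every intermediate image contains $\frac12$.

If $I\subseteq(0,\epsilon_0)$, every honest word that reaches a superset of $J$ starts with $2r$ zeros, and $P^{-i}I=g_0^{i(r-2)}I$. The case $I\subseteq(1-\epsilon_0,1)$ is the same with $g_1$. $\square$

**Theorem 5.2.** *Let $N^*$ be the least number of questions in an $E$-safe policy, for integer $E$, on the full box or the set of all intervals. For all $M$ and $E$,*
$$N^*\le rE+d\log_\beta M+O(1).$$
*If $M$ is sufficiently large and $E\ge\frac{\tau_r}{1-h(\tau_r)}\,d\log M$, then*
$$N^*\ge rE+d\log_\beta M-d\log_\beta\log M-O(1).$$
*The constants depend only on $d$.*

*Proof. Upper bound.* For each coordinate $j$, keep disjoint open intervals $I_j(1)<\dots<I_j(M)$, initially the $M$ equal parts of $(0,1)$. Write $D_j(z)=D(I_j(z))$. The largest initial value of $\sum_jD_j(x_j)$ is some $D^0\le d\log_\beta M+O(1)$.

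Keep also a counter $m\ge0$, initially $0$. After $n$ questions, put $s(x)=n-r\ell(x)$. We maintain
$$s(x)\le D^0-\sum_jD_j(x_j)+\omega_m(x)\qquad\text{for all }x,\tag{4}$$
where $\omega_0=0$ and $\omega_m$ is defined below. The intervals change only when $m=0$.

*Searching.* Suppose some coordinate $j$ has $D_j(z)>0$ for all $z$. At most one of its intervals meets both halves of $(0,1)$. So the first letters of chosen shortest words are $0$ for $z\le q$ and $1$ for $z>q$, for some $q$. Ask "$x_j\le q$?", and apply $g_0$ on yes and $g_1$ on no to all intervals of that coordinate. Lemma 5.1(b) preserves (4).

*Verifying.* Otherwise each coordinate has a unique $c_j$ with $I_j(c_j)\supseteq J$. Number the checks at $c$ from $0$ to $r-2$, with "$x\le c$?" first in the containment case. For $x\ne c$, fix a check $i(x)$ separating it from $c$. Define $\omega_m(c)=m$, and for $x\neq c$,
$$\omega_m(x)=m-r\,\#\{0\le m'<m:\ m'\equiv i(x)\bmod(r-1)\}\le r-2.$$
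Ask check number $m\bmod(r-1)$. There are three cases.

1. If the answer is right for $c$, increase $m$ by $1$. This preserves (4) by the choice of $i(x)$.
2. If it is wrong for $c$ and $m\ge r-1$, decrease $m$ by $r-1$. This lowers $\omega(c)$ by $r-1$ and raises every other $\omega(x)$ by $1$, so (4) is preserved.
3. If it is wrong for $c$ and $m\le r-2$, run the audit below and reset $m$ to $0$.

Counting the failed check, an audit will have at most $r-m$ questions. Let $f(x)$ be the number of their answers that are wrong for $x$. Since $\omega_m\le m$, afterwards
$$s(x)\le D^0-\sum_jD_j(x_j)+r-rf(x).$$
We show that one of two alternatives holds:

- (i) $f\ge1$ everywhere;
- (ii) $f(x)\ge\mathbf 1\{x_j=c_j\}+\mathbf 1\{x_{j'}=c_{j'}\}$ for some $j$ and $j'$, possibly equal.

Under (i), inequality (4) is restored. Under (ii), apply $P^{-1}$ in coordinates $j$ and $j'$, or $P^{-2}$ if $j=j'$. Since $2\le r/2\le r-2$, Lemma 5.1(c) shows that this raises $-\sum_iD_i(x_i)$ by at least $r-rf(x)$. So (4) is again restored.

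If the failed check concerns one coordinate $j$, the audit repeats it. Different answers give (i), and equal answers give (ii) with $j'=j$.

If the failed check is "$x\le c$?", then $m=0$, and the audit asks the $d$ questions "$x_j\le c_j$?". Let $H$ be the set of coordinates answered no, and let $H_x=\{j:x_j>c_j\}$. Then
$$f(x)=\mathbf 1\{H_x=\emptyset\}+|H_x\,\triangle\,H|.$$
If $H$ is empty, (i) holds. If $H=\{j\}$, (ii) holds with $j'=j$. Otherwise (ii) holds for any two distinct elements of $H$.

At all times, including during audits, at most one target therefore has $s(x)>D^0+r$. Stopping after $rE+D^0+r+1$ questions is $E$-safe.

*Lower bound.* Use Lemma 4.4 with $\phi=\tau_r$. Then $\Lambda=(n-r\ell(X))\log\beta$, so part (a) reads
$$N^*\ge rE+\Lambda/\log\beta-O(1).\tag{5}$$
Let $n_0=\lfloor d\log M/(1-h(\tau_r))\rfloor$, and draw the error indicators of the live questions in advance. For large $M$, with probability at least $1/4$, at most $\tau_rn_0\le E$ of the first $n_0$ indicators are errors. On this event (5) applies as long as $n\le n_0$, and one of two things happens.

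- The phase reaches $n=n_0$. Then $\Lambda\ge n_0(1-h(\tau_r))\ge d\log M-1$.
- The phase ends earlier by exposure. By part (b), the probability that it does so with $\Lambda\le d\log\frac{M-2}{2n_0}-3$ is at most $1/8$.

Some outcome therefore satisfies (5) with $\Lambda\ge d\log M-d\log\log M-O(1)$. $\square$

For intervals, Theorem 5.2 gives the last two rows below. The first row is the classical result, and coefficients are rounded.

| Questions | Error threshold | $\beta$ | Leading terms of $N^*$ | Range |
|---|---|---|---|---|
| Arbitrary | $1/3$ | $1.618$ | $3E+2.88\log M$ | $E\ge1.29\log M$ |
| Containment | $1/4$ | $1.839$ | $4E+2.27\log M$ | $E\ge0.27\log M$ |
| One-sided | $1/5$ | $1.928$ | $5E+2.11\log M$ | $E\ge0.10\log M$ |

Thus windows with two ends are strictly more robust than questions about one endpoint at a time.

### 5.3. Entropy loss at low noise

Suppose each answer of type $k$ is flipped independently with probability $\varepsilon^{v(k)}$. Fix $T$ and a positive prior on $\mathcal X$, with $|\mathcal X|\ge2$. For a policy $\pi$, let $E_\pi$ be the minimum over answer sequences of the second smallest final charge. Thus $\pi$ is $E$-safe exactly when $E<E_\pi$.

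**Corollary 5.3.** *As $\varepsilon\to0$, the least expected posterior entropy among policies of budget $T$ is $\varepsilon^{E^*+o(1)}$, where $E^*=\max_\pi E_\pi$.*

*Proof.* There are finitely many policies. Given $x$, an answer sequence has probability $\Theta(\varepsilon^{\ell(x)})$. The Bayes error of $\pi$ is therefore $P_e=\Theta(\varepsilon^{E_\pi})$. The expected posterior entropy is at least $P_e$, and by Fano's inequality at most $h(P_e)+P_e\log|\mathcal X|$. $\square$

Theorems 4.5 and 5.2 thus describe the low-noise exponent of the entropy loss on a long discrete strip. By Sec. 5.1, a policy restricted to one type can have a strictly smaller exponent than the optimum.

## 6. Conclusion

With adversarial errors, the optimal rate for identifying an interval by containment questions is given by (3). Two question types attain it, and one may not. We assumed that the two kinds of wrong answer have the same price, and that cost does not depend on window length. Removing these assumptions, and closing the $\log\log M$ gap in Theorem 5.2, are left open here.
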